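# How Much Can a Complex Content Moderator Gain? Tight Approximation Bounds for Log-Concave Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who chase a social trend distort what they post, and a content moderator can deter this only by restricting some speech. Ahmadi, Blum, Xu and Yao formalized this trade-off and showed that optimizing it is NP-hard, even for linear moderators. We determine how well it can be approximated when content in $\mathbb R^d$ is log-concave. Our benchmark is the best of *all convex* moderators that restrict at most a $\theta$ fraction of users. For well-conditioned populations, a single linear rule, computed in polynomial time from unmoderated posts, is an $O(\sqrt d/\theta)$-approximation. This ratio is optimal up to logarithmic factors for every learner with polynomially many samples, even one that has unlimited computation and may output any convex moderator. The upper bound rests on a sharp estimate for the mass that a translation can carry across a convex boundary. The lower bound hides exponentially many random bits in the support of a log-concave distribution.

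## 1 Introduction

A moderation policy changes what people write. A user who would gain visibility by exaggerating a post toward a harmful trend will stop at the edge of what is allowed. Ahmadi, Blum, Xu and Yao [1] model this as a Stackelberg game. The platform commits to a convex region of permitted content. It seeks to prevent as much distortion as possible while blocking the preferred posts of at most a $\theta$ fraction of users. They prove generalization bounds for classes of bounded complexity, show that the best linear moderator for a finite dataset is NP-hard to find, and propose a heuristic.

Their work ends by calling for efficient algorithms and for the study of more flexible filters. The two requests are linked. A moderator only deters users who are near its boundary, and in high dimension a curved boundary can pass near far more users than a hyperplane can. We ask how large this advantage can be, and how much of it a platform can obtain from data. We answer both questions for log-concave content, which includes Gaussian distributions and uniform distributions on convex bodies.

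### 1.1 Our Results and Contributions

**An efficient algorithm that competes with every convex moderator.** We compute a feasible linear moderator within a factor $O(\sqrt d\,\log(2\kappa)/\theta)$ of the best convex one in expectation (Theorem 2). Here $\kappa$ bounds the condition number of the content covariance. Manipulation costs may have any distribution independent of content, provided manipulations are no longer than the typical distance between two posts in whitened coordinates. The algorithm needs neither unmanipulated content nor users' costs.

**A matching statistical lower bound.** Even when $\kappa=1$, every learner with $N$ samples has approximation ratio $\Omega\big(\sqrt d/(\theta\log^8(2N/\theta))\big)$ (Theorem 4). With polynomially many samples, the optimal ratio for isotropic content is therefore $\tilde\Theta(\sqrt d/\theta)$.

**Dimension-free bounds for piecewise linear moderators.** Against moderators with $m$ linear rules, the geometric factor $\sqrt d$ can be replaced by $\sqrt m$. For isotropic content it falls to $\log m$ if the rules are aligned with the trend or the trend is weak (Theorem 3). In both cases a factor $\sqrt{\log m}$ is unavoidable.

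**Conceptual contribution.** A complex moderator can outperform every linear one by a factor of order $\sqrt d$, by following the edge of the content distribution. That edge can be too intricate to learn. In the worst case over log-concave populations, a linear rule is essentially the best that data can deliver.

### 1.2 Related Work

**Strategic ML and moderation.** Strategic classification was introduced by Hardt et al. [12]. The closest work to ours is [1], whose model we use. To our knowledge, no multiplicative approximation guarantee has been published for it. Kleinberg and Raghavan [14] show that linear mechanisms suffice to incentivize a single known agent. Haghtalab et al. [11] study a welfare objective that also rewards mass near a decision boundary. They approximate the best *linear* threshold within a factor of four on smoothed distributions, up to an additive error and given an oracle for finding dense regions.

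**Delegation.** Choosing a permitted set for a biased agent is a delegation problem; see Frankel [10] and Kleiner [15] for the multidimensional case. That literature counts the loss of every agent and has no free speech constraint.

**Convex geometry.** Eldan and Klartag [6] proved that $\int\|\nabla f\|\le Cd$ for isotropic log-concave densities $f$. This gives our Theorem 1 with $Cd$ in place of $11\sqrt d$. Eskenazis, Giannopoulos and Tziotziou [8] obtain the order $\sqrt d$ on average over directions, whereas moderation needs it in one prescribed direction. Our bound for $m$ rules is a directional, log-concave counterpart of Nazarov's bound on the Gaussian surface area of polytopes (see [16]).

Our main analytic input comes from OpenAI's proof of the logarithmic Brunn–Minkowski conjecture [19], which uses moment measures [5]. The moment coordinates, tensor estimate and density argument in Appendix B.1 are from that paper, where they are stated for even measures. Liu, Sun and Xiong [17] use the same computation for centered bodies. We include proofs in the form we need. The new steps are the passage from this estimate to anti-concentration, the reduction from convex to linear moderators, and the lower bound.

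## 2 Problem Setting

We take the feature space to be $\mathbb R^d$. The letter $C$ denotes an absolute constant that may change between occurrences. We write $\|a\|_M=\sqrt{a^\top Ma}$.

**User representation.** A user has original content $x$ and manipulation cost $c>0$. The social trend is a unit vector $e$. We call $s=1/(2c)$ the user's *reach*. Without moderation she posts $z'=x+se$.

**Content moderator.** A moderator is a nonempty closed convex set $K$ of permitted posts. It is *linear* if $K$ is a halfspace. It *has $m$ rules* if $K$ is an intersection of $m$ halfspaces.

**User's strategic response.** As in [1, Proposition 1], a user with $x\in K$ maximizes $z\cdot e-c\|z-x\|^2$ over $K$. She therefore posts the Euclidean projection $z^*$ of $z'$ onto $K$. We call her *deterred* if $x\in K$ and $z'\notin K$.

**Definition 1** ([1]). The distortion mitigated for one user is $h=\mathbb I[x\in K]\,(s^2-\|z^*-x\|^2)$. For a population, set
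$$\mathrm{DM}(K)=\mathbb E\,h,\qquad \mathrm{Viol}(K)=\Pr[z'\notin K].$$
Given $\theta\in(0,1]$, a moderator is *feasible* if $\mathrm{Viol}(K)\le\theta$. The suprema of DM over feasible moderators and over feasible linear moderators are $\mathrm{OPT}_\theta$ and $\mathrm{LIN}_\theta$.

**Definition 2.** A population is *log-concave with radius $R\ge1$* if $x$ has a log-concave density with covariance $\Sigma$, the reach $s$ is independent of $x$, and $\|se\|_{\Sigma^{-1}}\le R$ almost surely.

Two independent posts are typically about $\sqrt d$ apart in this norm, so $R\le\sqrt d$ is a mild condition. Only deterred users have $h\ne0$, and the next proposition describes them. Its proof is in Appendix A.

**Proposition 1.** *For a deterred user let $r=z'-z^*$. Then $\|r\|^2\le s\,e\cdot r$. With $w=r/(e\cdot r)$,*
$$\|r\|^2\le h\le s^2/\|w\|^2,$$
*and $x+sa\notin K$ for every $a$ with $w\cdot a\ge1$. For a linear moderator $\{z:w\cdot z\le b\}$ with $w\cdot e=1$,*
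$$h=\|w\|^{-2}\big(s^2-(b-w\cdot x)^2\big)\,\mathbb I[0\le b-w\cdot x<s].\tag{1}$$

## 3 The Trade-off for Log-Concave Content

We first bound how many users a convex moderator can deter.

**Theorem 1.** *Let $x$ have a log-concave density on $\mathbb R^d$ with covariance $\Sigma$. For every closed convex $K$ and every $a\in\mathbb R^d$,*
$$\Pr[x\in K,\ x+a\notin K]\le 11\sqrt d\;\|a\|_{\Sigma^{-1}}.$$
*If $K$ has $m$ rules, $d$ may be replaced by $\min\{d,m\}$.*

For $\Sigma=I$ and a common reach $s$, this gives $\mathrm{OPT}_\theta\le s^2\min\{\theta,\,11\sqrt d\,s\}$.

The proof is in Appendix B. Write the boundary of $K$ as a graph over $a^\perp$, and suppose that much of the mass lies within depth $\eta$ of it. After an exponential tilt, the convex function describing the graph becomes a summand of the negative log-density. This forces the graph to be within $O(\eta\sqrt d)$ of a hyperplane on average. A log-concave distribution cannot concentrate near a hyperplane, so $\eta$ cannot be too small.

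A toy model shows that the bound is sharp. Let $y\in\mathbb R^{d-1}$ have independent Laplace coordinates of variance one, and let $\xi$ be an independent standard exponential variable. Put
$$x=(y,t),\qquad t=-\big(\sqrt2\,\|y\|_1+\xi\big)/\sqrt d,$$
and let $e$ be the last coordinate vector. The covariance of $x$ is $I$. Its density is proportional to $\exp(\sqrt d\,t)$ on the cone $K=\{t+\sqrt{2/d}\,\|y\|_1\le0\}$, so it is log-concave.

**Proposition 2.** *In this model, let all users have the same reach $s\le\theta/\sqrt d$. Then the cone $K$ is feasible and $\mathrm{DM}(K)\ge\sqrt d\,s^3/48$, whereas $\mathrm{LIN}_\theta\le s^3$.*

## 4 Approximating the Optimal Moderator by a Linear Rule

By (1), a good linear rule needs a short weight vector $w$ and a score $w\cdot x$ of small variance. The algorithm balances the two by ridge regression. Let $\kappa\geq1$ bound the condition number of $\Sigma$, and set
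$$J=\max\{1,\lceil\tfrac12\log_2\kappa\rceil\},\qquad \mathcal W_j=\{w:\ w\cdot e=1,\ \|w\|^2\le2^j\}.$$

**Algorithm.** Draw two independent batches of $N$ unmoderated posts $z'$. For $j=1,\dots,J$:

1. Choose $\hat w_j\in\mathcal W_j$ to minimize the empirical variance of $w\cdot z'$ on the first batch.
2. Let $\hat b_j$ be the empirical $(1-3\theta/8)$-quantile of $\hat w_j\cdot z'$ on the second batch.
3. Set $K_j=\{z:\hat w_j\cdot z\le\hat b_j\}$.

Output $K_j$ for a uniformly random $j$. Step 1 is a convex quadratic program, so the running time is polynomial.

**Theorem 2.** *Consider a log-concave population with radius $R$. Let $\delta\in(0,1)$ and $N\ge C\big((d+R^2)^2/\delta+\theta^{-1}\log(2J/\delta)\big)$. With probability at least $1-\delta$, all the $K_j$ are feasible, and every feasible moderator $K$ satisfies*
$$\frac1J\sum_{j=1}^J\mathrm{DM}(K_j)\ \ge\ \frac{\theta}{C(\sqrt d+R)\log(2\kappa)}\,\mathrm{DM}(K).$$
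*If $K$ has $m$ rules, $d$ may be replaced by $\min\{d,m\}$.*

There is no additive error, so the guarantee remains meaningful when $\mathrm{OPT}_\theta$ is tiny. Together with Proposition 2, it shows that the worst-case ratio $\mathrm{OPT}_\theta/\mathrm{LIN}_\theta$ is $\Theta(\sqrt d)$ for fixed $\theta$, $\Sigma=I$ and $R\le\sqrt d$.

The proof groups deterred users by the length of their normal $w$ and applies Theorem 1 to each group in a different direction. The following lemma then compares each group with one linear rule. In it, $\pi(s)$ stands for the probability that a competing moderator deters a user of reach $s$.

**Lemma 1.** *Consider a log-concave population with radius $R$. Let $K'=\{z:w\cdot z\le b\}$, where $w\cdot e=1$ and $\mathrm{Viol}(K')\in[\theta/4,\theta/2]$. Let $\Gamma\ge1$. If $0\le\pi(s)\le\min\{1,\Gamma s/\|w\|_\Sigma\}$ and $\mathbb E\,\pi(s)\le\theta$, then*
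$$\mathbb E[s^2\pi(s)]\le\frac{C(\Gamma+R)}{\theta}\,\|w\|^2\,\mathrm{DM}(K').$$

The cone of Proposition 2 has $2^{d-1}$ rules. In two natural regimes, a large advantage over linear moderators requires very many rules.

**Theorem 3.** *Consider a log-concave population with radius $R$ and $\Sigma=I$, and let $\theta\le1/2$. Let $K$ be a feasible moderator with $m$ rules, whose unit outer normals are $n_1,\dots,n_m$.*

1. *If each $n_i\cdot e$ is either at most $0$ or at least $\gamma\in(0,1]$, then $\mathrm{DM}(K)\le C\theta^{-1}\big(\gamma^{-1}\log(2m)+R\big)\,\mathrm{LIN}_\theta$.*
2. *If $s\le m^{-2}$ almost surely, then $\mathrm{DM}(K)\le C\theta^{-1}\log(2m)\,\mathrm{LIN}_\theta$ for arbitrary normals.*

The cone satisfies the first hypothesis with $\gamma=1/\sqrt3$, and the second for small $s$. Hence neither bound can be improved below order $\sqrt{\log m}$. The proofs for this section are in Appendix C.

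## 5 Learnability of Better Moderators

Proposition 2 leaves open the possibility that a platform could learn a curved moderator and recover the lost factor. In general it cannot.

**Theorem 4.** *Let $\theta\in(0,1]$, $N\ge1$ and $d\ge C\log^2(2N/\theta)$. There is a finite family of log-concave populations with $\Sigma=I$, radius $1$, and the same known reach for all users, with the following property. Suppose a possibly randomized learner sees $N$ independent users, including their original content, and outputs a convex moderator $\hat K$. If $\mathbb E\,\mathrm{Viol}(\hat K)\le2\theta$ on every population in the family, then on one of them*
$$\mathbb E\,\mathrm{DM}(\hat K)\le\frac{C\,\theta\log^8(2N/\theta)}{\sqrt d}\;\mathrm{OPT}_\theta.$$

The algorithm of Theorem 2, run with $\delta=\theta/2$, is such a learner. For $\theta\ge d^{-O(1)}$, its ratio is thus optimal in both $d$ and $\theta$ up to logarithmic factors. Even $\exp(d^{o(1)})$ samples can improve it only by a factor $d^{o(1)}$.

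In the construction, the trend coordinate is nearly a deterministic function of the other features. This function is read from large random tables. A moderator that knows the tables can place its boundary next to most users. To a learner, the trend coordinate of a new user still looks like a sum of independent signs. The details are in Appendix D.

## 6 Conclusion

For isotropic log-concave content, the best approximation ratio attainable from polynomially many samples is $\tilde\Theta(\sqrt d/\theta)$, and one linear rule attains it. We have not shown that the factor $\log\kappa$ is necessary. Theorem 3 leaves a gap between $\sqrt{\log m}$ and $\log m$, and we do not know whether its hypotheses on the normals or the reach can be dropped. Mixture populations and costs that depend on content are not covered by our upper bounds.

---

# Appendix

We use the following standard facts [3, 4].

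- **(F1)** Marginals of log-concave functions are log-concave. In particular, if $x$ is log-concave and $G$ is convex, then $u\mapsto\Pr[G(x)\le u]$ is log-concave.
- **(F2)** A real log-concave variable $T$ of variance one has density at most $1$. Its density at $t$ is at least $\min\{\Pr[T\le t],\Pr[T>t]\}/C$. Also $\|T-\mathbb ET\|_p\le Cp$ for $p\ge1$.
- **(F3)** A centered log-concave density on $\mathbb R^2$ with covariance $I$ is at most $C\exp(-\|x\|/C)$.

## A Proof of Proposition 1

The projection satisfies $r\cdot(z-z^*)\le0$ for all $z\in K$. Taking $z=x$ and using $x-z^*=r-se$ gives $\|r\|^2\le s\,e\cdot r$. Hence
$$\|r\|^2\le h=2s\,e\cdot r-\|r\|^2\le s^2(e\cdot r)^2/\|r\|^2=s^2/\|w\|^2.$$
If $w\cdot a\ge1$, then $w\cdot(x+sa)\ge w\cdot z'>w\cdot z^*=\max_{z\in K}w\cdot z$, so $x+sa\notin K$. For a halfspace, $r=(w\cdot x+s-b)\,w/\|w\|^2$, which gives (1). ∎

## B Omitted Proofs in Section 3

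### B.1 Convex summands of a potential are nearly affine

**Lemma 2.** *Let $F(y)=\max_{i\le m}(p_i\cdot y+q_i)$ on $\mathbb R^n$. Let $\nu$ be a probability measure with density $\exp(-F)\rho$, where $\rho$ is log-concave, and let $\bar y$ be its mean. Then*
$$\min_{\ell\text{ affine}}\mathbb E_\nu(F-\ell)^2\le\min\Big\{n,\ \mathbb E_\nu\max_i\,p_i\cdot(y-\bar y)\Big\}.$$

For the whole potential in place of a summand, the bound $n$ is the varentropy inequality (see [9]). Steps 2, 3 and 5 below follow [19, Sections 3–6], without the symmetry assumption.

*Proof.* **Step 1: smoothing.** By dominated convergence we may assume that $\rho$ has compact support. Convolve $F$ and $\rho$ with a narrow Gaussian, multiply $\rho$ by $\exp(-\epsilon\|y\|^2)$, and renormalize. As the smoothing is removed, $F$ converges uniformly and the moments involved converge. The smoothed $F$ is convex with bounded Hessian, and $\nabla F\in\operatorname{conv}\{p_i\}$.

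After a translation, $\nu=\exp(-V)\,dy$ is centered, $V$ is smooth, and $\nabla^2V\succeq\nabla^2F+\epsilon I$. It suffices to prove
$$\min_\ell\mathbb E(F-\ell)^2\le D:=\mathbb E[y\cdot\nabla F].\tag{2}$$
Indeed, $D\le\mathbb E\max_ip_i\cdot y$. Also $\mathbb E[y\cdot\nabla(V-F)]\ge0$, because $V-F$ is convex and $\mathbb Ey=0$. Thus $D\le\mathbb E[y\cdot\nabla V]=n$. Adding an independent Gaussian coordinate changes neither side of (2), so we assume $n\ge2$.

**Step 2: moment coordinates.** We claim there is a smooth $\psi$ with $0\prec\nabla^2\psi\preceq(4/\epsilon)I$ whose gradient is a diffeomorphism of $\mathbb R^n$ carrying $\exp(-\psi(\zeta))\,d\zeta$ to $\nu$.

For a centered measure on a ball, with potential smooth up to the boundary and Hessian at least $\epsilon I$, this holds with $\nabla\psi$ mapping onto the open ball. This is [2, Theorem 1.1] together with [13, Proposition 3.1 and Remark 3.5]. Apply it to the measure $\nu_k$ obtained by conditioning $\nu$ on $\|y\|<k$ and recentering. Its potential $V_k$ converges locally smoothly to $V$, and
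$$\log\det\nabla^2\psi_k=V_k(\nabla\psi_k)-\psi_k.\tag{3}$$
Translate the minimum of $\psi_k$ to $0$. Convexity gives
$$\psi_k(\zeta')-\psi_k(0)\ge(\nabla\psi_k(\zeta)\cdot\zeta')_+-\nabla\psi_k(\zeta)\cdot\zeta .$$
Averaging over $\zeta\sim\exp(-\psi_k)$ bounds the left side below by $\mathbb E_{\nu_k}(y\cdot\zeta')_+-n\ge\alpha\|\zeta'\|-n$, with $\alpha>0$ independent of large $k$. Together with the Hessian bound and $\int\exp(-\psi_k)=1$, this bounds $|\psi_k(0)|$.

Equation (3) now bounds the Hessians below on compact sets, so it is locally uniformly elliptic. The Evans–Krylov and Schauder estimates give a subsequence converging locally smoothly to some $\psi$. The pushforward property passes to the limit by dominated convergence. The map $\nabla\psi$ is an injective local diffeomorphism with dense image. Density makes $\psi(\zeta)-y\cdot\zeta$ coercive for every $y$, so the map is onto.

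**Step 3: the tensor estimate.** Identify $y=\nabla\psi(\zeta)$ and put $\tau=\nabla^2\psi$. Write $\partial_i=\partial/\partial y^i$ and $\partial^i=\partial/\partial\zeta_i=\tau^{ij}\partial_j$, summing over repeated indices. Subscripts on functions denote $y$-derivatives. The tensor $\psi^{ijk}=\partial^k\tau^{ij}$ is symmetric.

For a vector field $U$ let $\tilde U=\tau^{-1}U$. Integration by parts in the two coordinate systems gives two expressions for the weighted divergence:
$$\operatorname{div}U=(\partial_i-V_i)U^i=(\partial^a-y^a)\tilde U_a.$$
For compactly supported $U,W$, integrate by parts twice, using the commutators $[\partial_l,\partial_i-V_i]=-V_{il}$ and $[\partial^l,\partial^a-y^a]=-\tau^{al}$. This gives
$$\mathbb E[\operatorname{div}U\operatorname{div}W]=\mathbb E\big[\partial_lU^i\,\partial_iW^l+V_{il}U^iW^l\big]=\mathbb E\big[\partial^l\tilde U_a\,\partial^a\tilde W_l+\tau^{al}\tilde U_a\tilde W_l\big].\tag{4}$$

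Let $Lf=\operatorname{div}(\tau\nabla f)=\tau^{ij}f_{ij}-y^if_i$. Fix $u\in C_c^\infty$ and set
$$v=(L+1)u,\qquad g=Lv,\qquad Q=\tau(\nabla^2u)\tau .$$
The $k$th column of $Q$ has divergence
$$(\partial^l-y^l)(u_{lb}\tau^{bk})=\tau^{bk}(\tau^{lj}u_{ljb}-y^lu_{lb})+\psi^{lbk}u_{lb}=\partial^kv.$$
Therefore, for every smooth $f$,
$$\mathbb E[gf]=-\mathbb E[(\partial^kv)f_k]=\mathbb E\operatorname{tr}(Q\nabla^2f).\tag{5}$$

Apply (4) with $U=\tau\nabla u_k$ and with $W$ the $k$th column of $Q$, and sum over $k$. The left side is $-\mathbb E[u_{ak}\partial^a\partial^kv]=-\mathbb E\langle A,A'\rangle$, where
$$A=\tau^{1/2}(\nabla_y^2u)\tau^{1/2},\qquad A'=\tau^{-1/2}(\nabla_\zeta^2v)\tau^{-1/2}.$$
Norms and inner products of tensors here are Hilbert–Schmidt.

The summed integrands are invariant under linear changes of coordinates, so we may evaluate them at a point where $\tau=I$. Put $T_{ilk}=u_{ilk}$, $P_{ilk}=\psi^{ila}u_{ak}$ and $P'_{ilk}=P_{ikl}$. The derivative terms in the two formulas of (4) are $\langle T+P,T+P+P'\rangle$ and $\langle T,T+P\rangle$. Since $T$ is symmetric and $\|P\|=\|P'\|$, their sum is $2\|T+(P+P')/2\|^2\ge0$. Adding the two formulas gives
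$$\mathbb E\operatorname{tr}(\nabla^2V\,Q\tau^{-1}Q)+\mathbb E\|A\|^2\le-2\,\mathbb E\langle A,A'\rangle\le\mathbb E\|A\|^2+\mathbb E\|A'\|^2.$$
The first formula of (4), with $U=W=\tau\nabla v$, gives $\mathbb E\|A'\|^2\le\mathbb Eg^2$. Hence
$$\mathbb E\operatorname{tr}(\nabla^2V\,Q\tau^{-1}Q)\le\mathbb Eg^2.\tag{6}$$

**Step 4: Cauchy–Schwarz.** Since $\tau$, $\nabla F$ and $\nabla^2F$ are bounded, $\mathbb E\,LF=0$. Thus $\mathbb E\operatorname{tr}(\tau\nabla^2F)=D$. By (5), (6) and $0\preceq\nabla^2F\preceq\nabla^2V$,
$$(\mathbb E[gF])^2\le\mathbb E\operatorname{tr}(\tau\nabla^2F)\cdot\mathbb E\operatorname{tr}(\nabla^2F\,Q\tau^{-1}Q)\le D\,\mathbb Eg^2.$$
So the projection of $F$ onto the closure of $L(L+1)C_c^\infty$ in $L^2(\nu)$ has squared norm at most $D$. It remains to show that the orthogonal remainder $F_0$ is affine.

**Step 5: the remainder.** By elliptic regularity $F_0$ is smooth, and $v_0=(L+1)F_0$ satisfies $Lv_0=0$. Let $\chi=\chi_0(y/k)$, where $0\le\chi_0\le1$ is smooth, compactly supported and equal to $1$ on the unit ball. Then $\|\nabla\chi\|_\tau=O(1/k)$ and $L\chi=O(1)$ as $k\to\infty$, and $L\chi=0$ on $\|y\|<k$.

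If $Lf=-\lambda f$ with $\lambda\ge0$, testing against $\varphi^2f$ for $\varphi\in C_c^\infty$ gives
$$\mathbb E\,\varphi^2\|\nabla f\|_\tau^2\le2\lambda\,\mathbb E\,\varphi^2f^2+4\,\mathbb E\,f^2\|\nabla\varphi\|_\tau^2.\tag{7}$$
Take $f=v_0$ and $\varphi=\chi^3$. With the product rule, this gives $\|(L+1)(\chi^4v_0)\|_2=O(\|\chi^2v_0\|_2)$. Since $\|\chi^2v_0\|_2^2=\mathbb E[F_0(L+1)(\chi^4v_0)]$, we obtain $v_0\in L^2$. Now (7) with $\varphi=\chi$ shows that $v_0$ is constant.

The function $F_1=F_0-v_0$ satisfies $LF_1=-F_1$, so $\mathbb E\|\nabla F_1\|_\tau^2<\infty$ by (7). For $u=\chi F_1$ we then have
$$(L+1)u=F_1L\chi+2\nabla\chi\cdot\tau\nabla F_1\to0\quad\text{in }L^2.$$
By (5) with $f=u$, $\mathbb E\|A\|^2=\mathbb E[Lu\,(L+1)u]\to0$. Thus $\nabla^2F_1=0$, which proves (2). ∎

### B.2 Anti-concentration of convex scores

**Lemma 3.** *Let $x$ be log-concave with covariance $I$, and let $e$ be a unit vector. Let $G(x)=\max_{i\le m}(w_i\cdot x-b_i)$ with all $w_i\cdot e=1$, and put $\Phi(u)=\Pr[G(x)\le u]$.*

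1. *$\Phi$ is $11\sqrt d$-Lipschitz.*
2. *If $\Phi(0)\ge1/2$ and all $\|w_i\|\le\Lambda$, then $\Phi(0)-\Phi(-u)\le Cu\Lambda\log(2m)$ for $u\ge0$.*

*Proof.* The case $d=1$ follows from (F2). Otherwise, center $x$ and write $x=(y,t)$ with $t=x\cdot e$. Then $G=t+g(y)$, where $g=\max_i(w_i'\cdot y-b_i)$ and $w_i'$ is the component of $w_i$ orthogonal to $e$.

The function $\Phi$ is continuous and log-concave, so it suffices to bound its derivative. Fix $u$ with $p=\Phi(u)>0$ and $\Phi'(u)>0$, and put $\eta=p/\Phi'(u)$. Let $\mu$ be the law of $x$, let $\mu'$ be $\mu$ conditioned on $G\le u$, and let $Y=u-G$. Log-concavity gives
$$\mu'(Y\ge r)=\Phi(u-r)/p\le\exp(-r/\eta)\qquad(r\ge0).$$
Hence $\mathbb E_{\mu'}Y^2\le2\eta^2$ and $1\le\mathbb E_{\mu'}\exp(Y/2\eta)\le2$.

Let $\nu$ be the probability measure proportional to $\exp(Y/2\eta)\,\mu'$. Then $\mu'\le2\nu$. If $f$ is the density of $\mu'$, the $y$-marginal of $\nu$ is proportional to
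$$\exp\!\big(-g(y)/2\eta\big)\int\exp(-t/2\eta)\,f(y,t)\,dt.$$
The integral is log-concave in $y$ by (F1). Lemma 2, applied with $F=g/2\eta$, gives an affine $\ell$ with
$$\mathbb E_{\mu'}(g-\ell)^2\le\min\{8\eta^2(d-1),\ 8\eta D\},\qquad D=\mathbb E_\nu\max_i|w_i'\cdot y|.$$

The affine function $t+\ell(y)-u$ equals $-Y-(g-\ell)$. Under $\mu$ it has variance at least $1$, so its density is at most $1$. Under $\mu'$ its density is therefore at most $1/p$, and its second moment is at least $p^2/12$. The triangle inequality gives
$$p/\sqrt{12}\le\sqrt2\,\eta+\sqrt{\min\{8\eta^2(d-1),\ 8\eta D\}}.\tag{8}$$
The right side is at most $\eta\sqrt{10d}$ by Cauchy–Schwarz. So $\Phi'(u)=p/\eta\le\sqrt{120d}$, which proves part 1.

Now suppose $p\ge1/4$. The tail bound on $Y$ gives $\|d\nu/d\mu\|_{L^{3/2}(\mu)}\le C$. By Hölder's inequality and (F2), with $q=3+\log m$,
$$D\le C\big\|\max_i|w_i'\cdot y|\big\|_{L^3(\mu)}\le Cm^{1/q}q\Lambda\le C\Lambda\log(2m).$$
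Since $\Lambda\ge1$, (8) yields $\Phi'(u)\le1/\eta\le C\Lambda\log(2m)$ wherever $\Phi(u)\ge1/4$.

If $\Phi(-u)\ge1/4$, integrating over $[-u,0]$ proves part 2. Otherwise, integrating from the level $1/4$ to $\Phi(0)$ shows that $Cu\Lambda\log(2m)\ge1/4$, and part 2 holds with a larger constant. ∎

### B.3 Proof of Theorem 1

An affine change of variables makes $\Sigma=I$. Assume $a\ne0$ and put $e=a/\|a\|$.

Suppose first that $K$ is a polyhedron. Keep the rules whose outer normals have positive inner product with $e$. If there are none, the event is empty. Otherwise, scale them to define $G$ as in Lemma 3. The event implies $-\|a\|<G(x)\le0$, so Lemma 3 gives the bound. Projecting onto the span of the normals replaces $d$ by at most $\min\{d,m\}$ and does not increase $\|a\|$.

A general $K$ is a decreasing intersection of polyhedra $K_m$. If $x\in K$ and $x+a\notin K$, the same holds for $K_m$ for all large $m$. Fatou's lemma completes the proof. ∎

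### B.4 Proof of Proposition 2

The function $G=t+\sqrt{2/d}\,\|y\|_1$ is $\sqrt3$-Lipschitz, and $G(z')=s-\xi/\sqrt d$. So $\mathrm{Viol}(K)=1-\exp(-\sqrt d\,s)\le\theta$.

The event $\xi\le\sqrt d\,s/2$ has probability at least $\sqrt d\,s/4$. On it, Proposition 1 gives $h\ge\operatorname{dist}(z',K)^2\ge s^2/12$.

A halfspace that deters anyone can be written with $w\cdot e=1$. Its score has variance at least $1$, so by (F2) it deters with probability at most $s$. Since $h\le s^2$, we get $\mathrm{LIN}_\theta\le s^3$. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 1

Rescale lengths so that $T=w\cdot x$ has variance one. Then $s=w\cdot(se)\le R$. Put $\beta=\Pr[T+s>b]\in[\theta/4,\theta/2]$. By (1),
$$M:=\|w\|^2\,\mathrm{DM}(K')=\mathbb E\big[(s^2-(b-T)^2)\,\mathbb I[0\le b-T<s]\big].$$
Choose $q$ with $\Pr[T>q]=\beta/4$. Let $b'=\min\{b,q\}$ and $\Delta=b-b'$.

**Users with $s\ge4\Delta$.** We have $\Pr[T>b']\in[\beta/4,1/2]$. By (F2), the density of $T$ is at least $\beta/C$ on $[b'-1/4,b']$. If $T\in[b'-\min\{s,1\}/4,\ b']$, then $0\le b-T\le s/2$. Hence
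$$M\ge\frac\beta C\,\mathbb E\big[s^2\min\{s,1\}\,\mathbb I[s\ge4\Delta]\big]\ge\frac{\beta}{C\Gamma}\,\mathbb E\big[s^2\pi(s)\,\mathbb I[s\ge4\Delta]\big].$$

**Users with $s<4\Delta$.** We may assume $\Delta>0$, so that $b'=q$. The density of $T+s$ is at most $1$. The event $\{T+s>b+\beta/2,\ T\le q\}$ therefore has probability at least $\beta-\beta/2-\beta/4=\beta/4$.

On this event $\Delta\le b-T<s-\beta/2$, so $s^2-(b-T)^2\ge\beta\Delta$. Thus $\Delta\le R$ and $M\ge\beta^2\Delta/4$. It follows that
$$\mathbb E\big[s^2\pi(s)\,\mathbb I[s<4\Delta]\big]\le16\Delta^2\theta\le CRM/\theta.$$
Adding the two cases proves the lemma. ∎

### C.2 Proof of Theorem 2

**Estimation.** Let $w_j$ minimize $\|w\|_\Sigma$ over $\mathcal W_j$, and let $\sigma_j$ be the minimum. The covariance of $z'$ is $\Sigma+\operatorname{Var}(s)\,ee^\top$. By (F2),
$$\mathbb E\|z'-\mathbb Ez'\|_{\Sigma^{-1}}^4\le C(d+R^2)^2.$$
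After whitening by $\Sigma$, the empirical covariance thus has expected squared Frobenius error at most $C(d+R^2)^2/N$.

By Markov's inequality, the following holds with probability at least $1-\delta/2$. For every $w$ with $w\cdot e=1$, the empirical variance of $w\cdot z'$ is within $\frac12\|w\|_\Sigma^2$ of $\|w\|_\Sigma^2+\operatorname{Var}(s)$. The term $\operatorname{Var}(s)$ does not depend on $w$, so $\|\hat w_j\|_\Sigma^2\le3\sigma_j^2$.

The scores have continuous distributions. By the Chernoff bound on the second batch, all the $K_j$ have $\mathrm{Viol}(K_j)\in[\theta/4,\theta/2]$ with probability at least $1-\delta/2$. Assume both events.

**Comparison.** Let $K$ be feasible. Put $\Gamma=11\sqrt d$, or $\Gamma=11\sqrt{\min\{d,m\}}$ if $K$ has $m$ rules. For $1\le j\le J$, let $\pi_j(s)$ be the probability, given $s$, that a user is deterred and that her vector $w$ from Proposition 1 lies in $\mathcal W_j$.

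Put $a_j=\Sigma w_j/\sigma_j^2$. First-order optimality of $w_j$ gives $w\cdot a_j\ge1$ on $\mathcal W_j$, and $\|a_j\|_{\Sigma^{-1}}=1/\sigma_j$. By Proposition 1, each user counted by $\pi_j$ has $x\in K$ and $x+sa_j\notin K$. Theorem 1 then gives $\pi_j(s)\le\Gamma s/\sigma_j$.

Let $\pi_0(s)=2^{-J}\Pr[\text{deterred}\mid s]$. We have $\sigma_1\|e\|_{\Sigma^{-1}}\le\sqrt\kappa\le2^J$, so Theorem 1 also gives $\pi_0(s)\le\Gamma s/\sigma_1$. Feasibility of $K$ gives $\mathbb E\,\pi_j(s)\le\theta$ for all $j\ge0$.

A deterred user has $\|w\|\ge1$ and $h\le s^2/\|w\|^2$. Charge her to the least $j\in\{1,\dots,J\}$ with $w\in\mathcal W_j$, or to $\pi_0$ if there is none. This gives
$$\mathrm{DM}(K)\le\mathbb E[s^2\pi_0(s)]+\sum_{j=1}^J2^{1-j}\,\mathbb E[s^2\pi_j(s)].$$
Apply Lemma 1, with $2\Gamma$ in place of $\Gamma$, to the pairs $(\pi_0,K_1)$ and $(\pi_j,K_j)$. Since $\|\hat w_j\|^2\le2^j$,
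$$\mathrm{DM}(K)\le\frac{C(\Gamma+R)}{\theta}\sum_{j=1}^J\mathrm{DM}(K_j).$$
Finally, $J\le C\log(2\kappa)$. ∎

### C.3 Proof of Theorem 3

Center $x$ and let $\pi(s)=\mathbb E[h\mid s]/s^2$. Then $\pi\le1$ and $\mathbb E\,\pi(s)\le\theta$. We will apply Lemma 1 with $w=e$, so it suffices to bound $\pi(s)/s$.

Write the rules as $n_i\cdot z\le b_i$ and put $\alpha_i=n_i\cdot e$. Define
$$G_\gamma(x)=\max_{i:\ \alpha_i\ge\gamma}(n_i\cdot x-b_i)/\alpha_i,$$
with $\max\emptyset=-\infty$. Since $z'\in K$ implies $G_\gamma(x)\le0$, feasibility and Lemma 3 give
$$\Pr[-u\le G_\gamma(x)\le0]\le Cu\,\gamma^{-1}\log(2m).\tag{9}$$

**Part 1.** A deterred user has $-s<G_\gamma(x)\le0$. Thus $\pi(s)\le Cs\gamma^{-1}\log(2m)$.

**Part 2.** For a deterred user, write $r=\sum_i\lambda_in_i$ with $\lambda_i>0$, using only rules that are tight at $z^*$. Their slacks at $x$ are $\delta_i=b_i-n_i\cdot x=n_i\cdot(z^*-x)\in[0,s]$.

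Suppose first that these normals have pairwise inner products at least $1/4$. Then $\|r\|\ge\frac12\sum_i\lambda_i$. Also $\sum_i\lambda_i\delta_i=r\cdot(se-r)\le s\,e\cdot r$. Therefore
$$\sum_i\lambda_i(2\alpha_i-\delta_i/s)\ge e\cdot r=\frac{\|r\|}{\|w\|}\ge\frac{\sum_i\lambda_i}{2\|w\|}.$$
Some $i$ thus has $\alpha_i\ge1/(4\|w\|)$ and $\delta_i\le2s\alpha_i$. If $\alpha_i\in(2^{-l},2^{1-l}]$, then $h\le64\cdot4^{-l}s^2$ and $-2s\le G_{2^{-l}}(x)\le0$. Summing (9) over $l\ge1$, these users contribute at most $Cs\log(2m)$ to $\pi(s)$.

Every other deterred user has slack in $[0,s]$ for two rules with $n_i\cdot n_k<1/4$. We show that each such pair accounts for probability at most $Cs^2$. We may assume that $s$ is below a small absolute constant. By feasibility, the region $W$ permitted by the two rules has a translate, by a vector of length at most $1$, with mass at least $1/2$.

If $n_i=-n_k$, then $W$ is a slab of width at least $1/2$ by (F2), and the two slacks cannot both be small. Otherwise, choose orthonormal coordinates in which the normals are $(\alpha,\pm\beta)$, with $\alpha>0$ and $\beta\ge1/2$. For some $p_1,p_2$,
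$$W=\{\beta|x_2-p_2|\le\alpha(p_1-x_1)\}.$$
By (F3), the translate has mass at most $C\alpha(1+|p_1|)$. Hence $1/\alpha\le C(1+|p_1|)$. If both slacks lie in $[0,s]$, then $|x_2-p_2|\le s$ and $|x_1-p_1|\le s/\alpha\le(1+|p_1|)/2$. By (F3) again, this has probability at most
$$Cs^2(1+|p_1|)\exp(-|p_1|/C)\le Cs^2.$$
Altogether $\pi(s)\le Cs\log(2m)+Cm^2s^2\le Cs\log(2m)$. Lemma 1 applies with $R=1$. ∎

## D Omitted Proofs in Section 5

We prove Theorem 4. Put $k=\lceil\log_2(N/\theta)\rceil+3$ and $B=\lfloor(d-2)/k\rfloor$. The hypothesis on $d$ ensures $B\ge128k$ and $B\ge d/(4k)$.

### D.1 The populations

For $v\in\mathbb R^k$ let $\phi(v)=(\sum_iv_i^{-2})^{-1}$, with $\phi(v)=0$ if some coordinate vanishes. Inside an orthant put $p_i=\phi/v_i^2$, so that $\sum_ip_i=1$. Differentiation gives
$$\|\nabla\phi\|^2=4\phi\sum_ip_i^3,\qquad \partial_{ij}\phi=8\phi^3v_i^{-3}v_j^{-3}-6p_i^2\,\mathbb I[i=j].$$
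So $\phi$ and $\nabla\phi$ vanish on the orthant boundaries, and $-6I\preceq\nabla^2\phi\preceq8I$. Multiplying $\phi$ by an arbitrary sign on each orthant therefore gives a $C^1$ function with $8$-Lipschitz gradient.

If $v$ is standard Gaussian, each $v_i^{-2}$ has the Lévy distribution, which is $\frac12$-stable. Hence $\phi(v)$ is distributed as $Z^2/k^2$ with $Z\sim N(0,1)$.

Let $y\sim N(0,I_{d-2})$, and take $B$ disjoint blocks $y^1,\dots,y^B$ of $k$ coordinates each. Given tables $\omega_b:\{\pm1\}^{k-2}\to\{\pm1\}$, define
$$H(y)=\frac18\sum_{b=1}^B\operatorname{sgn}(y^b_1y^b_2)\;\omega_b(\operatorname{sgn}y^b_3,\dots,\operatorname{sgn}y^b_k)\;\phi(y^b).$$
Then $\nabla H$ is $1$-Lipschitz and $\nabla H(0)=0$. In particular, both functions $\|y\|^2/2\pm H$ are convex.

Independently of $y$ and of each other, let $\xi$ be standard exponential and let $L$ have density $\frac14\exp(-(|l|-1)_+)$. Put
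$$T=H(y)+L,\qquad U=\|y\|^2/2+(|L|-1)_++\xi.$$
The density of $(y,T,U)$ is proportional to $\exp(-U)$ on the set
$$U\ge\|y\|^2/2+\max\{0,\ T-H(y)-1,\ H(y)-T-1\}.$$
The right side is a maximum of three convex functions, so the density is log-concave.

Each term of $H$ is odd in two separate coordinates, and $L$ is symmetric. It follows that all coordinates of $(y,T,U)$ are uncorrelated. The variances
$$\sigma^2=\operatorname{Var}T=\frac83+\frac{3B}{64k^4},\qquad\rho^2=\operatorname{Var}U$$
are at most $Cd$ and do not depend on the tables.

Define the content as $x=(y,T/\sigma,U/\rho)$. Let $e$ be the direction of the $T$ coordinate, and let $s=\theta/\sigma\le1$. This population has $\Sigma=I$ and radius $1$. Passing from $x$ to $z'$ adds $\theta$ to $T$.

### D.2 A good moderator exists

Let $K=\{G\le0\}$, where $G=T-H(y)-1+\|y\|^2/2-U$ is regarded as a convex function of $x$. On the population, $G(x)\le-\xi$, with equality when $L\ge1$. So $\mathrm{Viol}(K)\le\Pr[\xi<\theta]\le\theta$.

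The event $\{L\ge1,\ \xi\le\theta/2,\ \|y\|^2\le2d\}$ has probability at least $\theta/32$. On it, $G(z')\ge\theta/2$ and
$$\|\nabla G(z')\|^2\le4\|y\|^2+\sigma^2+\rho^2\le Cd.$$
By convexity, $\operatorname{dist}(z',K)\ge G(z')/\|\nabla G(z')\|$. Proposition 1 now gives, for every choice of tables,
$$\mathrm{OPT}_\theta\ge\theta^3/(Cd).\tag{10}$$

### D.3 No learner finds one

We need a Littlewood–Offord bound that improves in the tail. Its proof is the standard count of pivotal coordinates; compare [7, 18].

**Lemma 4.** *Let $X=a_0+\sum_{i=1}^na_i\varepsilon_i$, where $n\ge1$, the $\varepsilon_i$ are independent uniform signs, and $a_1,\dots,a_n\ge a$ for some $a\in(0,1]$. Let $L$ be independent of $X$ and uniform on $[-M,M]$, with $M\ge1$. For $k\ge2$, the density of $X+L$ at $u$ is at most*
$$\frac Ca\Big(\sqrt{k/n}\;\Pr[X+L>u]^{1-1/k}+\exp(-n/8)\Big).$$

*Proof.* Fix $t$ and let $A=\{X>t\}$. Since $A$ is increasing, $\mathbb E[\mathbb I_A\varepsilon_i]$ is the probability of lying outside $A$ and entering it when $\varepsilon_i$ is flipped. If $t-a<X\le t$, flipping any negative sign enters $A$. At least $n/4$ signs are negative, except with probability $\exp(-n/8)$. By the Hölder and Khintchine inequalities,
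$$\Pr[t-a<X\le t]\le\frac4n\,\mathbb E\Big[\mathbb I_A\sum_i\varepsilon_i\Big]+\exp(-n/8)\le4\sqrt{k/n}\,\Pr[X>t]^{1-1/k}+\exp(-n/8).$$

The density in question is $\Pr[u-M<X\le u+M]/(2M)$. Split this interval into $\lceil2M/a\rceil\le4M/a$ equal parts, with right endpoints $t_j$. The average of $\Pr[X>t_j]$ over $j$ is at most
$$\frac1{2M}\int_{u-M}^{u+M}\Pr[X>t]\,dt=\Pr[X+L>u].$$
Summing over the parts and applying Jensen's inequality finishes the proof. ∎

Choose all table entries independently and uniformly at random. Run the learner, and then draw a new user. Reveal the training users, every table entry they used, and the learner's randomness. This fixes $\hat K$, and the other entries remain independent and uniform. At most half of each table is revealed, since $N\le2^{k-3}$.

Call a block of the new user *fresh* if its table entry is unrevealed and $\phi(y^b)\ge1/(4k^2)$. Gaussian signs and magnitudes are independent, and $\Pr[Z^2\ge1/4]\ge1/2$. So the blocks are fresh independently, each with probability at least $1/4$. The number $n$ of fresh blocks therefore satisfies $\Pr[n<B/8]\le\exp(-B/32)$.

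Condition further on the new user's $y$ and $U$, and on her table entries in the blocks that are not fresh. Then $L$ is uniform on $[-M,M]$, where $M=1+U-\|y\|^2/2\ge1$. It is independent of $H(y)$, which has the form of $X$ in Lemma 4 with $a=1/(32k^2)$. Let $\beta$ be the conditional probability that $z'\notin\hat K$. By assumption, $\mathbb E\beta\le2\theta$.

With $y$ and $U$ fixed, the values of $T$ permitted by $\hat K$ form an interval. If it is empty or unbounded above, the user is not deterred. Otherwise let $t$ be its right endpoint. Deterrence requires $T\in(t-\theta,t]$. Every $u$ in this range has conditional tail $\Pr[T>u]\le\beta$, because $T>t-\theta$ implies $z'\notin\hat K$.

When $n\ge B/8$, Lemma 4 bounds the conditional probability of deterrence by
$$C\theta k^2\big(\sqrt{k/B}\;\beta^{1-1/k}+\exp(-B/64)\big).$$
When $n<B/8$, it is at most $\theta$, because the density of $T$ is at most $1/2$.

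Our choice of $k$ gives $\mathbb E\beta^{1-1/k}\le(2\theta)^{1-1/k}\le4\theta$. Since $B\ge128k$, we also have $\exp(-B/64)\le\exp(-k)\exp(-B/128)\le C\theta/\sqrt B$. Using $h\le s^2=\theta^2/\sigma^2$ and averaging over the tables, we obtain
$$\mathbb E\,\mathrm{DM}(\hat K)\le\frac{\theta^2}{\sigma^2}\cdot\frac{C\theta^2k^{5/2}}{\sqrt B}\le\frac{C\theta^4k^{13/2}}{B^{3/2}}\le\frac{C\theta^4k^8}{d^{3/2}}.$$
Some fixed choice of tables satisfies the same bound. Comparing it with (10) proves Theorem 4. ∎
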